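# Conservative model selection without excess risk in heteroscedastic Gaussian regression: the required signal strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conservative model selection is attractive because it keeps the maximal risk bounded. We ask when it can be performed with no increase at all over the risk of generalized least squares. The setting is a full rank linear model with normal errors, known variances and weighted prediction loss. Suppose that a fixed number $m\ge 3$ of the $p$ coefficients vanish, and that each of them is to be estimated as zero with a fixed probability $0<c<P(\chi^2_m\le 2(m-2))$. For well conditioned models this is possible precisely when the other coefficients are at least of order $p^{1/(m-2)}$ standard errors, although order $\sqrt{\log p}$ suffices for selection alone. For Hadamard designs the critical order is $\{p(1+v^2)\}^{1/(m-2)}$, where $v$ is the coefficient of variation of the error standard deviations. This holds for every variance profile in which no design point carries more than a fraction $1/m$ of the total variance. In particular, heteroscedasticity can square the required signal strength.

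Keywords and Phrases: conservative model selection, heteroscedasticity, minimax estimation, signal strength, Stein estimation, Hardy inequality.

## 1 Introduction

Estimators which set some coefficients exactly to zero are a standard tool in linear models

$$Y_i=x_i^\top\beta+\sigma_i\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

For constant $\sigma_i$, the asymptotic theory of bridge estimators and the adaptive Lasso is due to Knight and Fu (2000) and Zou (2006). Wagener and Dette (2011) extended it to heteroscedastic errors and introduced weighted versions of these estimators. They paid particular attention to *conservative* tuning, under which a vanishing coefficient is estimated as zero with a limiting probability $c\in(0,1)$. Their reason was that consistent selection has unbounded scaled maximal risk in fixed dimension (Leeb and Pötscher (2008); see also Yang (2005)), whereas conservative selection does not. This leaves open how small the maximal risk of a conservative procedure can be. The best conceivable value is the constant risk of generalized least squares (GLS) in the full model, which is minimax.

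The cost of doing well on a single submodel was studied by Bickel (1984) and Brown and Low (1996). For one submodel of codimension at least three, the positive part James–Stein estimator selects at no cost (Baranchik (1964), Sclove et al. (1972)). George (1986) constructed minimax estimators which shrink towards many submodels, but these produce no exact zeros. The closest results are those of Zhou and Hwang (2005) and Maruyama (2014), who found minimax thresholding estimators for orthonormal designs. Their thresholds tend to zero as soon as one coefficient becomes large in units of its standard error. Hence they are not conservative in the above sense.

In this paper we show that a minimax estimator can perform conservative selection for every full rank design, provided that $m\ge3$ coefficients vanish. Our main concern is how large the remaining coefficients must then be. We assume normal errors with known variances, and fix $m$ and $0<c<P(\chi_m^2\le 2(m-2))$. We prove that the critical size, in standard errors, lies between constant multiples of

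$$\underline\kappa^{\,1/(m-2)}\qquad\text{and}\qquad\overline\kappa^{\,1/(m-2)} .$$

Here $\underline\kappa\le\overline\kappa$ are explicit numbers in $[p,p^2]$, computed from the correlation matrix $R$ of the GLS estimator. The lower bound requires $\lambda_{\max}(R)\le p/m$. The two numbers have the same order for well conditioned models, and they coincide for Hadamard designs with arbitrary variances.

Section 2 contains the notation. The lower bound is given in Section 3. In Section 4 we present estimators which attain it, using a Hardy inequality for unions of subspaces. Section 5 evaluates the bounds in two classes of examples. The proofs are collected in an appendix.

## 2 Preliminaries

We write (1.1) as $Y=X\beta+\Sigma\varepsilon$. The matrix $X\in\mathbb R^{n\times p}$ is non-random and has rank $p\ge3$, and $\varepsilon\sim\mathcal N(0,I_n)$. The matrix $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ is positive definite and, except in Section 4.2, known. This is the case of the model of Wagener and Dette (2011) in which the errors are normal and the variance function does not depend on $\beta$.

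We use the loss $\mathcal L(b,\beta)=\|\Sigma^{-1}X(b-\beta)\|^2$. The GLS estimator $\widehat\beta_{gls}$ is minimax with constant risk $p$. The *excess risk* of an estimator is

$$\delta(\widehat\beta)=\sup_{\beta\in\mathbb R^p}E_\beta\,\mathcal L(\widehat\beta,\beta)-p\ \ge 0 .$$

By $\widehat\beta_{or}$ we denote the oracle estimator, that is, GLS in the true submodel.

Let $s_j$ be the standard deviation of $\widehat\beta_{gls,j}$. Let $\Theta(m,a)$ be the set of all $\beta$ with exactly $m$ vanishing components and $|\beta_j|\ge as_j$ for all others. We call $\widehat\beta$ *$c$-conservative on $\Theta(m,a)$* if

$$P_\beta(\widehat\beta_j=0)\ge c\qquad\text{for all }\beta\in\Theta(m,a)\text{ and all } j \text{ with }\beta_j=0. \tag{2.1}$$

This is a finite sample version of definition (2.4) of Wagener and Dette (2011). For given $m$ and $c$, let $\delta^*(a)$ be the infimum of $\delta(\widehat\beta)$ over all estimators satisfying (2.1). This function is non-increasing. The *critical signal strength* is

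$$a^*=\inf\{a\ge1:\ \delta^*(a)=0\}.$$

Let $R$ be the correlation matrix of $\widehat\beta_{gls}$ and $M=R^{1/2}$ its positive definite square root. Define

$$\underline\kappa=\frac{p}{\max_jM_{jj}^2},\qquad \overline\kappa=\frac{p}{\min_jM_{jj}^2}. \tag{2.2}$$

Since $M_{jj}^2\le (M^2)_{jj}=1\le\lambda_{\max}(M)M_{jj}\le\sqrt p\,M_{jj}$, we have $p\le\underline\kappa\le\overline\kappa\le p^2$.

Two systems of coordinates will be used. With $t_j=\widehat\beta_{gls,j}/s_j$ and $\mu_j=\beta_j/s_j$, the statistic $t\sim\mathcal N(\mu,R)$ is sufficient. The loss is then $\|\widehat\mu-\mu\|_R^2$, where $\|y\|_R^2=y^\top R^{-1}y$. With $z=M^{-1}t$ and $\theta=M^{-1}\mu$ we have $z\sim\mathcal N(\theta,I_p)$, and the loss is $\|\widehat\theta-\theta\|^2$.

The columns $\ell_j=Me_j$ of $M$ are unit vectors with $\ell_j^\top\theta=\mu_j$. For $S\subset\{1,\dots,p\}$, let $P_S$ be the orthogonal projection onto $\mathrm{span}\{\ell_j:j\in S\}$, and put $Q_S=I-P_S$. If $S$ is the set of vanishing coefficients, then $P_S\theta=0$ and the oracle estimator of $\theta$ is $Q_Sz$.

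## 3 A lower bound for the excess risk

Our first result holds for all estimators. In particular it covers weighted bridge estimators and the weighted adaptive Lasso with any data driven tuning.

**Theorem 3.1** *Let $1\le m<p$, $c\in(0,1)$, $a\ge\sqrt m/c$ and $\lambda_{\max}(R)\le p/m$. If $\widehat\beta$ is $c$-conservative on $\Theta(m,a)$, then*

$$\delta(\widehat\beta)\ \ge\ \frac{c^3}{256\,(7ma)^m}-\frac1{8\,\underline\kappa\,a^2}. \tag{3.1}$$

*In particular, $\widehat\beta$ can be minimax only if $a^{m-2}\ge c^3\,\underline\kappa/\{32(7m)^m\}$.*

**Remark 3.2** Thresholding the statistics $t_j$ at $a/2$ identifies the true model with probability at least $1-2pe^{-a^2/8}$ on $\Theta(m,a)$. So the polynomial requirement in Theorem 3.1 does not come from a difficulty in detecting the zeros.

It arises because many submodels compete for the same Stein effect. If the coefficients are spread over a range of $pa$ standard errors, then with probability of order $a^{-m}$ the data look as if they came from $\Theta(m,a)$. On this event the estimator must often move a distance of order one away from GLS. For a suitably correlated prior, a minimax estimator can afford a mean squared displacement of order at most $1/(\underline\kappa a^2)$.

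## 4 Estimators attaining the bound

### 4.1 Known variances

The following inequality shows how much of the Stein effect can be distributed simultaneously over all submodels with three vanishing coefficients. It is similar in spirit to the many-particle Hardy inequalities of Hoffmann-Ostenhof et al. (2008).

**Lemma 4.1** *Let $\Omega(r)=\bigcup_{|J|=3}\{z:\|P_Jz\|\le r\}$ and $C_0=208^2$. For all $r>0$ and $\psi\in C_c^\infty(\mathbb R^p)$,*

$$\int_{\Omega(r)}\psi^2\ \le\ C_0\,\overline\kappa\,r^2\int_{\mathbb R^p}\|\nabla\psi\|^2 .$$

Summing the classical Hardy inequality over all triples would give a factor of order $p^3$ in place of $\overline\kappa$. The improvement is what makes the next result match Theorem 3.1. We write

$$\pi_m(\eta)=P\big(\chi^2_m\le2(1-\eta)(m-2)\big).$$

**Theorem 4.2** *Let $\eta\in(0,1/2]$ and $\gamma>0$. The following statements hold for all $X$ and $\Sigma$ as in Section 2.*

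*(1) There is an estimator with $\delta(\widehat\beta)=0$ such that, simultaneously for all $3\le m\le p$,*

$$P_\beta(\widehat\beta=\widehat\beta_{or})\ \ge\ \pi_m(\eta)-p^{-\gamma}\qquad\text{for all }\beta\in\Theta(m,a_m).$$

*Here*

$$a_m=C\sqrt{(m-2)\big(\overline\kappa^{\,2/(m-2)}-1\big)},$$

*and $C$ depends only on $\eta$ and $\gamma$.*

*(2) For each $3\le m\le p$ and $a\ge24\sqrt{m-2}$ there is an estimator with $\delta(\widehat\beta)\le C'a^{-m}$ and*

$$P_\beta(\widehat\beta=\widehat\beta_{or})\ \ge\ \pi_m(\eta)-2pe^{-a^2/32}\qquad\text{for all }\beta\in\Theta(m,a).$$

*Here $C'$ depends only on $\eta$ and $m$.*

Combining the two theorems gives our main conclusion.

**Corollary 4.3** *Fix $m\ge3$ and $0<c<P(\chi_m^2\le2(m-2))$. There are constants $C_1,C_2>0$, depending only on $m$ and $c$, such that whenever $p>m$ and $\lambda_{\max}(R)\le p/m$,*

$$C_1\,\underline\kappa^{\,1/(m-2)}\ \le\ a^*\ \le\ C_2\,\overline\kappa^{\,1/(m-2)}$$

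*and*

$$C_1a^{-m}\le\delta^*(a)\le C_2a^{-m}\qquad\text{for }\ C_2\sqrt{\log p}\le a\le C_1\,\underline\kappa^{\,1/(m-2)}.$$

**Remark 4.4**

(1) The lower bounds use only the weak requirement (2.1). The estimators in the upper bounds do much more, since they coincide with the oracle estimator with probability at least $c$. The corollary therefore also holds for every notion of selection between these two.

(2) Let $p$ and $\beta$ be fixed, with $m\ge3$ vanishing coefficients, and let $X^\top\Sigma^{-2}X/n$ converge to a positive definite matrix. Then $\beta\in\Theta(m,a_m)$ for all large $n$. Pointwise asymptotics thus show that conservative selection can be free of cost, but they do not reveal the sample size from which on this is true.

(3) If $m-2\ge\log p$, then $a_m$ is of order $\sqrt{\log p}$. The polynomial requirement is a feature of models with few superfluous covariates.

### 4.2 Estimated variances

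The first part of Theorem 4.2 carries over asymptotically to variances $\sigma_i=\sigma(x_i,\beta)$ which are estimated from an independent preliminary sample. We assume that the estimates are rounded to positive rational numbers, so that no question of measurability arises.

**Corollary 4.5** *Let $p$ be fixed, let the errors be normal and let $\beta=\beta_n$ be any sequence of parameters. Assume that $\widehat\sigma_1,\dots,\widehat\sigma_n$ are independent of $Y$ and that $\max_i|\widehat\sigma_i/\sigma_i-1|\to0$ in probability. Let $\widehat\beta$ be the estimator of Theorem 4.2(1), computed with $\widehat\sigma_i$ in place of $\sigma_i$. Then*

$$\limsup_{n\to\infty}E\min\{\mathcal L(\widehat\beta,\beta_n),K\}\le p\qquad\text{for every }K>0.$$

*Suppose in addition that $\beta_n\in\Theta(m,\tilde a_n)$ with $m\ge3$ and $\tilde a_n\to\infty$. Then $\widehat\beta$ equals the least squares estimator with weights $\widehat\sigma_i^{-2}$ in the true submodel with probability at least $\pi_m(\eta)-p^{-\gamma}-o(1)$.*

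## 5 Examples

In this section $m$ and $c$ are fixed as in Corollary 4.3. The upper limit for $c$ is about $0.43$ for $m=3$, $0.69$ for $m=5$ and $0.90$ for $m=10$.

### 5.1 Well conditioned models

Suppose that the eigenvalues of $R$ lie in $[1/K,K]$ and that $p>mK$. Then $M_{jj}^2\ge1/K$, so $p\le\underline\kappa\le\overline\kappa\le Kp$. Corollary 4.3 gives

$$a^*\asymp p^{1/(m-2)},$$

with constants depending only on $m$, $c$ and $K$. This includes orthogonal designs with homoscedastic errors.

### 5.2 Hadamard designs with heteroscedastic errors

Let $H$ be a $p\times p$ matrix with entries $\pm1$ and $H^\top H=pI$, where $p>m$. An example is a full two-level factorial design with all interactions. Let each row of $H$ be used $n/p$ times, with error standard deviation $\sigma_i$ at the $i$-th row. Put

$$\bar\sigma=\frac1p\sum_{i=1}^p\sigma_i,\qquad \overline{\sigma^2}=\frac1p\sum_{i=1}^p\sigma_i^2,\qquad 1+v^2=\overline{\sigma^2}/\bar\sigma^2 .$$

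With the orthogonal matrix $O=H/\sqrt p$ we obtain

$$s_j^2=\frac{\overline{\sigma^2}}n,\qquad M=\frac{O^\top\mathrm{diag}(\sigma_1,\dots,\sigma_p)\,O}{(\overline{\sigma^2})^{1/2}} .$$

All entries of $O$ have square $1/p$. Hence $M_{jj}^2=1/(1+v^2)$ for every $j$, and $\underline\kappa=\overline\kappa=p(1+v^2)$. The condition $\lambda_{\max}(R)\le p/m$ becomes $\max_i\sigma_i^2\le m^{-1}\sum_{i=1}^p\sigma_i^2$. For every variance profile with this property,

$$a^*\asymp\{p(1+v^2)\}^{1/(m-2)}, \tag{5.1}$$

with constants depending only on $m$ and $c$.

The standard errors depend only on the average variance, but (5.1) also depends on how the variance is distributed. For homoscedastic errors $a^*\asymp p^{1/(m-2)}$. Now let $m$ rows have a standard deviation $p$ times the common value at the other rows. Then the condition above holds and $1+v^2\asymp p$, so that $a^*\asymp p^{2/(m-2)}$. With the same design and the same average variance, the required signal strength has been squared. Since $\overline\kappa\le p^2$, no design and no variance profile requires a larger order.

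## 6 Conclusions

In the normal model with known variances and at least three vanishing coefficients, the bounded risk of conservative selection can be improved to exact minimaxity. For fixed $m$ and $c<P(\chi^2_m\le2(m-2))$, we have found the order of the required signal strength whenever $\lambda_{\max}(R)\le p/m$ and the diagonal entries of $R^{1/2}$ are comparable. It is polynomial in $p$ and sensitive to heteroscedasticity. Between $\sqrt{\log p}$ and this threshold the unavoidable excess risk has exact order $a^{-m}$. This is small, so the threshold concerns exact rather than approximate minimaxity.

Our constants are large, and their dependence on $m$ has not been optimized. The minimax estimator is defined through a partial differential equation and is not proposed as an algorithm. Finally, the lower bound does not cover models in which the variances carry information about $\beta$.

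## 7 Appendix: Proofs

**Proof of Theorem 3.1:** We use the coordinates $(t,\mu)$ and may assume that $\delta=\delta(\widehat\beta)$ is finite. Put

$$L=4pa,\qquad G=M/\max_jM_{jj},\qquad\Gamma=L^2(I+G)+R,\qquad\iota=\mathrm{tr}(R\Gamma^{-1}).$$

Since $\Gamma\succeq L^2G$,

$$\iota\le\frac{\max_jM_{jj}\cdot\mathrm{tr}\,M}{L^2}\le\frac1{16\,\underline\kappa\,a^2}. \tag{7.1}$$

*Step 1: the affordable displacement.* This step follows the Bayes risk calculus of Brown (1971). Under the prior $\mu\sim\mathcal N(0,\Gamma-R)$ we have $t\sim\mathcal N(0,\Gamma)$. The posterior mean is $\tilde\mu=t-R\Gamma^{-1}t$, and the Bayes risk is $p-\iota$. Denote the joint expectation by $E_\Gamma$. Then $E_\Gamma\|\widehat\mu-\tilde\mu\|_R^2\le\delta+\iota$ and $E_\Gamma\|\tilde\mu-t\|_R^2=\iota$. Therefore

$$E_\Gamma\|\widehat\mu-t\|_R^2\le2\delta+4\iota .$$

For $|S|=m$ let $j(S)=\min S$ and define

$$D_S=\Big\{t:\max_{j\in S}|t_j|<\min_{j\notin S}|t_j|\Big\},\qquad \phi_S(t)=1_{D_S}(t)\,P(\widehat\beta_{j(S)}=0\mid t).$$

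By sufficiency, $\phi_S$ does not depend on the parameter. The sets $D_S$ are disjoint, and $\widehat\mu_j=0$ implies $\|\widehat\mu-t\|_R^2\ge t_j^2$. Consequently

$$\sum_{|S|=m}E_\Gamma\big[\phi_S(t)\,t_{j(S)}^2\big]\le2\delta+4\iota. \tag{7.2}$$

*Step 2: a prior on one submodel.* Fix $S$ and let $A$ be its complement. Write $\Gamma_{A|S}=\Gamma_{AA}-\Gamma_{AS}\Gamma_{SS}^{-1}\Gamma_{SA}$, and define $R_{A|S}$ in the same way. The variational formula for Schur complements and $\Gamma\succeq R+L^2I$ give $\Gamma_{A|S}\succeq R_{A|S}+L^2I$. Consider the prior

$$\mu_S=0,\qquad\mu_A\sim\mathcal N(0,\Gamma_{A|S}-R_{A|S}),$$

and denote the joint expectation by $E_S$. Under this prior $t_S\sim\mathcal N(0,R_{SS})$, and

$$t_A\mid t_S=y\ \sim\ \mathcal N(R_{AS}R_{SS}^{-1}y,\ \Gamma_{A|S}). \tag{7.3}$$

A normal variable with variance at least $L^2$ falls in $[-x,x]$ with probability at most $x/L$. Hence the prior gives mass at least $1-pa/L=3/4$ to $\Theta(m,a)$. By (7.3), the probability of $t\notin D_S$ is at most

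$$pE_S\|t_S\|_\infty/L\le\sqrt m/(4a)\le c/4.$$

Together with (2.1) this yields $E_S\phi_S\ge c/2$.

*Step 3: comparison of the two priors.* Under the first prior, the law of $t_A$ given $t_S=y$ is $\mathcal N(\Gamma_{AS}\Gamma_{SS}^{-1}y,\Gamma_{A|S})$. Let $d$ be the difference between the mean in (7.3) and this mean. Define $w\in\mathbb R^p$ by $w_S=y$ and $w_A=R_{AS}R_{SS}^{-1}y$. Block inversion and $\Gamma^{-1}\preceq\iota R^{-1}$ give

$$d^\top\Gamma_{A|S}^{-1}d\le w^\top\Gamma^{-1}w\le\iota\,w^\top R^{-1}w=\iota\,y^\top R_{SS}^{-1}y .$$

The total variation distance between the two conditional laws is therefore at most $\frac12(\iota\,y^\top R_{SS}^{-1}y)^{1/2}$.

Let $\bar\phi_S(y)=E_\Gamma[\phi_S\mid t_S=y]$ and $Z\sim\mathcal N(0,R_{SS})$. By (7.1) and $a\ge\sqrt m/c$,

$$E\bar\phi_S(Z)\ge c/2-\tfrac12\sqrt{\iota m}\ge3c/8 .$$

Since $0\le\bar\phi_S\le1$ and $P(|Z_{j(S)}|<c/4)\le c/4$, it follows that $E[\bar\phi_S(Z)Z_{j(S)}^2]\ge c^3/128$.

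Because $\Gamma_{SS}\succeq R_{SS}$, the density of $\mathcal N(0,\Gamma_{SS})$ is everywhere at least $(\det R_{SS}/\det\Gamma_{SS})^{1/2}$ times that of $\mathcal N(0,R_{SS})$. Hadamard's inequality gives $\det R_{SS}\le1$ and $\det\Gamma_{SS}\le(3L^2)^m\le(7pa)^{2m}$. Thus

$$E_\Gamma\big[\phi_S(t)\,t_{j(S)}^2\big]\ge\frac{c^3}{128}\cdot\frac{\det R_{SS}}{(7pa)^m}. \tag{7.4}$$

*Step 4: summation.* The sum $\sum_{|S|=m}\det R_{SS}$ is the $m$-th elementary symmetric function of the eigenvalues of $R$. These eigenvalues have sum $p$ and are at most $p/m$. Hence

$$\sum_{|S|=m}\det R_{SS}\ge\frac1{m!}\prod_{i=0}^{m-1}\Big(p-\frac{ip}m\Big)=\Big(\frac pm\Big)^m .$$

Inserting (7.4) in (7.2) and using (7.1) proves (3.1). □

**Proof of Lemma 4.1:** Write $\kappa=\overline\kappa$ and $\lambda=\kappa/p$. Then $M_{jj}\ge\lambda^{-1/2}$ for all $j$, and $\lambda\le\sqrt\kappa$. We use the unitary Fourier transform.

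*Step 1: an inequality for sections.* For $f\in H^3(\mathbb R^3)$ and $\gamma_1,\gamma_2,\gamma_3>0$, Fourier inversion and the Cauchy–Schwarz inequality give

$$\sup|f|^2\le\int\prod_{i=1}^3\tfrac12\big(\gamma_i+\xi_i^2/\gamma_i\big)\,|\widehat f(\xi)|^2d\xi .$$

Let $b_1,b_2,b_3\in\mathbb R^p$ be linearly independent. Let $B$ be a Borel set such that, for every $z$, the section $\{y\in\mathbb R^3:z+\sum_iy_ib_i\in B\}$ has volume at most $V$. Let $\phi$ be smooth with all derivatives in $L^2$.

Complete the $b_i$ to a basis, apply the last display to each section of $\phi$, and integrate over the other coordinates. The Jacobian appears on both sides, and we obtain

$$\int_B|\phi|^2\le V\int\prod_{i=1}^3\tfrac12\big(\gamma_i+(b_i^\top\xi)^2/\gamma_i\big)\,|\widehat\phi(\xi)|^2d\xi. \tag{7.5}$$

*Step 2: choice of directions.* Call $i\ne j$ *close* if $M_{ij}^2>M_{ii}M_{jj}/16$. Since $\sum_jM_{ij}^2=1$, every index is close to at most $16\lambda$ others.

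For each triple $J$ choose a maximal subset $J_0\subset J$ containing no close pair, and let $q=|J_0|\in\{1,2,3\}$. Every index in $J\setminus J_0$ is close to one in $J_0$. So a given $J_0$ arises from at most $(32\lambda)^{3-q}$ triples. Gershgorin's theorem, applied after scaling to unit diagonal, gives $\det M_{J_0J_0}\ge(2\sqrt\lambda)^{-q}$.

Let $n_1,\dots,n_{3-q}$ be an orthonormal basis of the range of $P_J-P_{J_0}$. As $b_1,b_2,b_3$ we take the coordinate vectors $e_j$, $j\in J_0$, together with the $n_k$.

On $B=\{\|P_Jz\|\le r\}$, the three linear forms $\ell_j^\top z$ ($j\in J_0$) and $n_k^\top z$ are bounded by $r$ in absolute value. Their matrix with respect to the $b_i$ is block triangular, with diagonal blocks $M_{J_0J_0}$ and $I$. Hence the $b_i$ are linearly independent, and (7.5) holds with $V=(2r)^3(2\sqrt\lambda)^q$.

*Step 3: low frequencies.* Suppose that $\widehat\phi$ is supported in $\{\|\xi\|\le h\}$. In (7.5) take $\gamma_i=h$ for the directions $n_k$; the corresponding factors are at most $h$. Take $\gamma_i=h/\sqrt p$ for the directions $e_j$. The corresponding factors

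$$w_j(\xi)=\tfrac12\big(h/\sqrt p+\sqrt p\,\xi_j^2/h\big)$$

satisfy $\sum_{j=1}^pw_j(\xi)\le h\sqrt p$. Summing over all triples and using $\lambda\le\sqrt\kappa$, we get

$$\int_{\Omega(r)}|\phi|^2\le(2r)^3\sum_{q=1}^3\big(2h\sqrt{p\lambda}\big)^q(32\lambda h)^{3-q}\,\|\phi\|_2^2\le\big(26\,rh\sqrt\kappa\big)^3\|\phi\|_2^2. \tag{7.6}$$

*Step 4: dyadic decomposition.* Let $h_0=(26r\sqrt\kappa)^{-1}$. Write $\psi=\psi_++\sum_{i\ge0}\psi_i$, where $\psi_+$ contains the frequencies $\|\xi\|>h_0$ and $\psi_i$ those with $2^{-i-1}h_0<\|\xi\|\le2^{-i}h_0$. Then $\|\psi_+\|_2\le h_0^{-1}\|\nabla\psi\|_2$, and (7.6) gives

$$\|1_{\Omega(r)}\psi_i\|_2\le2^{-3i/2}\|\psi_i\|_2\le2^{1-i/2}h_0^{-1}\|\nabla\psi\|_2 .$$

The sum of these bounds is at most $8h_0^{-1}\|\nabla\psi\|_2$, which proves the lemma. □

**Proof of Theorem 4.2:** We use the coordinates $(z,\theta)$ and construct estimators of the form $z+g(z)$. Put $b=2(1-\eta)$ and $\alpha=(1-\eta/2)^{-1}$. Then $1\le b<2$, $\alpha\ge1$ and $\alpha b\le2-\eta$.

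For a set $S$ with $|S|\ge3$ we write $\nu=|S|-2$ and $\rho=\|P_Sz\|$. We also use the norm $\|y\|_*=\max_{j\le p}|\ell_j^\top y|$, which satisfies $\|y\|_*\le\|y\|$. Let $r_\nu\ge6\sqrt\nu$ and $\tau_\nu\ge1$ be numbers to be chosen below, with $\tau_\nu$ non-increasing in $\nu$. Put $\omega_\nu=\tau_\nu/r_\nu$.

*Step 1: disjoint regions.* Define

$$U_S=\Big\{z:\ \min_{j\notin S}|\ell_j^\top Q_Sz|>2\tau_\nu,\quad\|P_Sz\|_*\le\omega_\nu\rho,\quad\rho\le r_\nu\Big\},$$

where a minimum over the empty set is infinite. On $U_S$ we have $\|P_Sz\|_*\le\tau_\nu$, and therefore $S=\{j:|\ell_j^\top z|\le\tau_\nu\}$. If $z\in U_S\cap U_{S'}$ with $|S|\le|S'|$, the monotonicity of $\tau_\nu$ gives $S'\subset S$, so $S=S'$. Thus the sets $U_S$ are disjoint.

Let

$$N_S=U_S\cap\{\rho<3\sqrt\nu\},\qquad B_S=U_S\cap\{\rho\ge r_\nu/2\},$$

and let $N$ and $B$ be the respective unions over $S$. Then $N\cap B=\emptyset$ and $B_S\subset\Omega(r_\nu)$.

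Finally, let $K_S$ be the set of all $z$ satisfying

$$\min_{j\notin S}|\ell_j^\top Q_Sz|\ge3\tau_\nu,\qquad\rho^2\le b\nu,\qquad\|P_Sz\|_*\le\omega_\nu\rho-2, \tag{7.7}$$

where the third condition is imposed only if $\omega_\nu<1$. The functions $\ell_j^\top Q_Sz$, $\rho$ and $\|P_Sz\|_*$ are 1-Lipschitz, and the second condition in $U_S$ is automatic if $\omega_\nu\ge1$. Hence every point at distance less than one from $K_S$ lies in $N_S$.

*Step 2: shrinkage inside the regions.* The function

$$F_0(\rho)=\frac{2\nu}{\alpha+(2/b-\alpha)\{\rho/(3\sqrt\nu)\}^\nu}$$

satisfies

$$2\rho F_0'=\alpha F_0^2-2\nu F_0,\qquad F_0(3\sqrt\nu)=b\nu,\qquad F_0(\rho)\le\frac{4\nu}\eta\Big(\frac{3\sqrt\nu}\rho\Big)^\nu .$$

Shrinkage functions of this form appear in Efron and Morris (1976) and DasGupta and Strawderman (1997). Define the Lipschitz function

$$F(\rho)=\begin{cases}\min\{\rho^2,b\nu\},&0\le\rho\le3\sqrt\nu,\\ F_0(\rho)\min\{1,\,2-2\rho/r_\nu\},&3\sqrt\nu\le\rho\le r_\nu,\end{cases}$$

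and put $g_S(z)=-1_{U_S}(z)F(\rho)\rho^{-2}P_Sz$.

Consider the cylindrical coordinates $(Q_Sz,\,P_Sz/\rho,\,\rho)$. Apart from $\rho\le r_\nu$, membership in $U_S$ depends only on the first two of them. The field $g_S$ points in the direction of the third, and $F(r_\nu)=0$. Integration by parts in $\rho$, with weight $\rho^{\nu+1}$, therefore produces no boundary terms. In the sense of distributions,

$$\mathrm{div}\,g_S=-1_{U_S}\,(\nu F+\rho F')/\rho^2 .$$

On $U_S$ this gives

$$2\,\mathrm{div}\,g_S+\alpha\|g_S\|^2=(\alpha F^2-2\nu F-2\rho F')/\rho^2.$$

We bound the right hand side in four ranges.

- For $\rho^2<b\nu$ it equals $\alpha\rho^2-2\nu-4\le-4$.
- For $b\nu<\rho^2<9\nu$ it equals $-(2-\alpha b)b\nu^2/\rho^2\le-\eta/9$.
- For $3\sqrt\nu<\rho<r_\nu/2$ it vanishes.
- For $r_\nu/2<\rho<r_\nu$ it is at most $4F_0(\rho)/(r_\nu\rho)$, which is bounded by
$$\epsilon_\nu=\frac{32\nu}{\eta\,r_\nu^2}\Big(\frac{6\sqrt\nu}{r_\nu}\Big)^\nu .$$

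Since the regions are disjoint, $g_1=\sum_Sg_S$ satisfies

$$2\,\mathrm{div}\,g_1+\alpha\|g_1\|^2\le-\frac\eta9\,1_N+\sum_S\epsilon_\nu1_{B_S}. \tag{7.8}$$

Moreover, $z+g_1(z)=Q_Sz$ on $K_S$.

*Step 3: a weak form of the risk bound of Stein (1981).* Let $g$ be locally bounded with $2\,\mathrm{div}\,g+\|g\|^2\le\epsilon$ in the sense of distributions, where $\epsilon\ge0$ is a constant. We claim that $z+g(z)$ has risk at most $p+\epsilon$.

Let $\varphi$ be the density of $\mathcal N(\theta,I)$. Put $\psi_k=\varphi^{1/2}\chi(\cdot/k)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ near the origin. Testing the inequality against $\psi_k^2$ gives

$$\int\|g\|^2\psi_k^2\le\epsilon+4\int\psi_k\,g^\top\nabla\psi_k .$$

We have $\nabla\psi_k\to\nabla\varphi^{1/2}$ in $L^2$. The Cauchy–Schwarz inequality and Fatou's lemma therefore show that $E_\theta\|g\|^2<\infty$. Letting $k\to\infty$ gives $E_\theta\|g\|^2+2E_\theta[g^\top(z-\theta)]\le\epsilon$, which is the claim.

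*Step 4: proof of part (2).* Use only sets $S$ of size $m$, take $r_\nu=\tau_\nu=a/4$, and put $g=g_1$. By (7.8) and Step 3, the excess risk is at most $\epsilon_\nu=C'a^{-m}$.

Let $\beta\in\Theta(m,4\tau_\nu)$ have zero set $S$. Then $\rho^2\sim\chi_m^2$. For $j\notin S$, the variable $\ell_j^\top Q_Sz$ is normal with mean $\mu_j$ and variance at most one. The first two conditions in (7.7) thus hold with probability at least

$$\pi_m(\eta)-2pe^{-\tau_\nu^2/2}. \tag{7.9}$$

Since $\omega_\nu=1$, there is no third condition, and part (2) follows.

*Step 5: removal of the excess risk.* For part (1) we use all sets $S$ with $|S|\ge3$. Let $\kappa=\overline\kappa$, $A=2304\,C_0/\eta^2$ and $D\ge8$, and choose

$$r_\nu=6A\sqrt\nu\,\kappa^{1/\nu},\qquad\tau_\nu=6AD\sqrt{\nu(\kappa^{2/\nu}-1)} .$$

The sequence $\tau_\nu$ is decreasing because $(e^x-1)/x$ is increasing. It satisfies $\tau_\nu^2\ge2D^2\log p$. Define

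$$W=\sum_{\nu=1}^{p-2}\frac{2^{-\nu}}{C_0\kappa r_\nu^2}\,1_{\Omega(r_\nu)} .$$

Since $A^\nu\ge576\,C_0\,\nu2^\nu/\eta^2$, we have on $B_S$

$$\epsilon_\nu=\frac{32\nu}{\eta A^\nu\kappa r_\nu^2}\le\frac\eta{18}\,W. \tag{7.10}$$

By Lemma 4.1, $\int W\psi^2\le\int\|\nabla\psi\|^2$ for all $\psi\in C_c^\infty$. For a bounded measurable $W$ with this property, the Allegretto–Piepenbrink theorem (Simon (1982), Theorem C.8.1) states that $\Delta u+Wu=0$ has a non-negative, non-zero distributional solution on $\mathbb R^p$. By elliptic regularity, $u\in W^{2,q}_{loc}$ for all $q<\infty$, so $u\in C^1$. By Harnack's inequality, $u>0$. The continuous field $f=\nabla u/u$ therefore satisfies

$$\mathrm{div}f=-W-\|f\|^2 .$$

Let $\zeta=\min\{1,\mathrm{dist}(\cdot,\bigcup_SK_S)\}$ and $g_0=(\eta/36)\,\zeta^2f$. By Step 1, $\zeta=1$ outside $N$, and in particular on $B$. Also $\|\nabla\zeta\|\le1_N$ almost everywhere. Using $4\zeta f^\top\nabla\zeta\le\zeta^2\|f\|^2+4\|\nabla\zeta\|^2$, we find

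$$\begin{aligned}2\,\mathrm{div}\,g_0+\frac2\eta\|g_0\|^2&=\frac\eta{36}\Big\{-2\zeta^2W-2\zeta^2\|f\|^2+4\zeta f^\top\nabla\zeta+\frac{\zeta^4\|f\|^2}{18}\Big\}\\&\le-\frac\eta{18}\,W1_B+\frac\eta9\,1_N .\end{aligned} \tag{7.11}$$

Put $g=g_0+g_1$. By convexity, $\|g\|^2\le(2/\eta)\|g_0\|^2+\alpha\|g_1\|^2$. Adding (7.8) and (7.11) and using (7.10) gives $2\,\mathrm{div}\,g+\|g\|^2\le0$. By Step 3 the estimator $z+g(z)$ is minimax. Since $g_0$ vanishes on $K_S$, the estimator still equals $Q_Sz$ there.

*Step 6: the selection probability in part (1).* Take $C=24AD$, so that $a_m=4\tau_\nu$. Let $\beta\in\Theta(m,a_m)$ have zero set $S$. By (7.9), the first two conditions in (7.7) hold with probability at least $\pi_m(\eta)-2p^{1-D^2}$.

It remains to treat the third condition when $\omega_\nu<1$. We have

$$\omega_\nu^2=D^2(1-\kappa^{-2/\nu})\ge D^2\min\{1/2,\ \nu^{-1}\log p\}.$$

So $\omega_\nu<1$ implies $\omega_\nu^2\ge D^2\nu^{-1}\log p$ and $\nu>D^2\log p$. Chernoff's bound gives

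$$P(\rho^2\le\nu/4)\le e^{-m/4}\le p^{-D^2/4}.$$

Outside this event, $\omega_\nu\rho-2\ge(D/2)\sqrt{\log p}-2\ge(D/4)\sqrt{\log p}$. Each $\ell_j^\top P_Sz$ is centered normal with variance at most one, so

$$P\big(\|P_Sz\|_*>(D/4)\sqrt{\log p}\big)\le2p^{1-D^2/32}.$$

Altogether, $P(z\in K_S)\ge\pi_m(\eta)-5p^{1-D^2/32}$. Since $p\ge3$, the last term is at most $p^{-\gamma}$ for a value of $D$ depending only on $\gamma$. □

**Proof of Corollary 4.3:** Choose $\eta$ and $\gamma$ such that $\pi_m(\eta)-3^{-\gamma}\ge c$. Theorem 4.2(1) gives the upper bound for $a^*$, because $a_m\le C\sqrt m\,\overline\kappa^{\,1/(m-2)}$. If $C_2$ is large and $a\ge C_2\sqrt{\log p}$, then $a\ge24\sqrt{m-2}$ and $2pe^{-a^2/32}\le3^{-\gamma}$. Theorem 4.2(2) then gives the upper bound for $\delta^*(a)$.

For $a\ge1$ we have $\delta^*(a)\ge\delta^*(a\sqrt m/c)$, and Theorem 3.1 applies at $a\sqrt m/c$. If $C_1$ is small and $a\le C_1\underline\kappa^{\,1/(m-2)}$, the second term in (3.1) is at most half of the first. This proves both lower bounds. □

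**Proof of Corollary 4.5:** We condition on the estimated variances and form $z$ and $\theta$ with $\widehat\Sigma$ in place of $\Sigma$. Then $z-\theta=U\widehat\Sigma^{-1}\Sigma\varepsilon$ for a $p\times n$ matrix $U$ with $UU^\top=I_p$. This vector is centered normal, and the eigenvalues of its covariance matrix lie between $\min_i\sigma_i^2/\widehat\sigma_i^2$ and $\max_i\sigma_i^2/\widehat\sigma_i^2$.

Since $p$ is fixed, the total variation distance between the conditional law of $z$ and $\mathcal N(\theta,I_p)$ tends to zero in probability. The loss and the standard errors computed with $\widehat\Sigma$ differ from the true ones by uniform factors $1+o_p(1)$. Both assertions now follow from Theorem 4.2(1) and bounded convergence. □
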